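# From Continuous Back to Discrete Highest-earning Imitation Dynamics: Two-Strategy Fluctuations Need Not Vanish with Population Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the members of a heterogeneous population choose between two strategies by copying the highest earner, the mean dynamics converge. It was recently concluded that fluctuations vanish almost surely as the population grows. We show that this conclusion can fail, even in time average, and we find the horizon up to which it holds. For polynomial utilities satisfying nondegeneracy conditions, the population stays within one agent of an attracting interior equilibrium either forever or for a time whose exponentially large scale we determine up to a factor $1+o(1)$. For nondegenerate matrix games satisfying an overlap condition, we obtain closed-form transition rates between the equilibria and an exact criterion for the time-average variance to vanish. Finally, we construct matrix-game populations, with tuned payoffs and type proportions that do not depend on population size, that approximate any irreducible birth–death chain on a finite subset of $(0,1)$. Thus, for all large population sizes, the long-run distribution of a strategy's proportion along a single trajectory can be close to any prescribed distribution.

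## I. Introduction

Firms choosing a technology and researchers choosing a topic often copy whoever is doing best, even when that individual's circumstances differ from their own. In evolutionary game theory, this behavior is modeled by *highest-earning imitation* [1].

A finite heterogeneous population of such imitators either equilibrates or fluctuates forever. Fu and Ramazi [2] characterized the "walls" that confine the fluctuations, and observed that the population leaves an intersection of two utilities once nobody earns one of them. Their analysis concerns which states can be reached, rather than how much time is spent in them.

Recently, Aghaeeyan and Ramazi [3] proved that the two-strategy mean dynamics converge and, using [4], that the invariant measures concentrate on the set of equilibria. They concluded that the amplitude of the fluctuations vanishes almost surely with population size [3, Corollary 1]. Parallel conclusions were drawn for best responders [5] and mixed populations [6]. Concentration on a *set* of equilibria, however, does not prevent one trajectory from moving between them. Whether it does so, how fast, and with what long-run frequencies is not answered by the mean dynamics.

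We make three contributions.

First, under the assumptions of [3], and excluding two borderline type proportions, we find the limit law of the time spent at an attracting interior equilibrium, including its prefactor—**Theorem 1**. This gives the sharp horizon on which the amplitude vanishes.

Second, for matrix games that also satisfy an overlap and a nondegeneracy condition, we compute the transition rates between equilibria—**Proposition 1**—and the long-run distribution—**Theorem 2**.

Third, we show that such populations approximate every irreducible birth–death chain on a finite subset of $(0,1)$—**Theorem 3**—and hence every distribution on $[0,1]$—**Corollary 1**. Consequently, [3, Corollary 1] is false as stated, and remains false if the amplitude is replaced by the time-average variance. The concentration result [3, Theorem 2] is unaffected, but it cannot be improved to concentration at a single equilibrium, even for ergodic invariant measures.

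Exponentially long exit times are known for Lipschitz mean dynamics [7], and their exponents are known for noisy best responses [8]. Those results do not cover the present rule, whose transitions are caused by a discontinuity at the boundary of the state space. Theorem 3 is reminiscent of the result of Bergin and Lipman [9] that suitable mutation rates can select any invariant distribution, but our agents never mutate. We use standard ideas from metastability: regeneration and exponential limits [10], a chain embedded at the equilibria [11], and watching a chain on a subset of its states [12]. Near an equilibrium, the dynamics are a variant of the Bernoulli–Laplace urn [13]. The model-specific step is a time-reversal bound on the probability of each path of the number of $\mathtt A$-players.

**Notations.** We write $[k]=\{1,\dots,k\}$ and $t_+=\max(t,0)$. Positive constants $c,C$ do not depend on the population size $N$ and may change from line to line. All estimates are for sufficiently large $N$. The relation $f\sim g$ means $f=(1+o(1))g$, and $f\asymp g$ means $cg\le f\le Cg$. A set *avoids* another if the two are disjoint.

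## II. Problem Formulation

We use the model of [3]. There are $N$ agents and $p$ types with fixed rational proportions $\rho_i>0$, and $N$ ranges over the integers with $N\boldsymbol\rho\in\mathbb Z^p$. Let $\mathcal S(k)$ be the set of $\mathtt A$-players at time $k$; the other agents play $\mathtt B$. We call $|\mathcal S(k)|$ the *level* and set $x^N(k)=|\mathcal S(k)|/N$. A type-$i$ agent earns $u_i^{\mathtt A}(x^N)$ or $u_i^{\mathtt B}(x^N)$, according to her strategy. The utilities are polynomials, and affine utilities correspond to $2\times2$ matrix games.

At each time, one agent is drawn independently and uniformly, and she adopts the *preferred strategy*. This is the strategy of the current highest earner, with ties resolved in favor of $\mathtt A$. The *population state* lists the number of $\mathtt A$-players of each type, divided by $N$. It is a Markov chain in $\prod_i[0,\rho_i]$.

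Let $\bar u^{\mathtt A}=\max_i u_i^{\mathtt A}$ and $\bar u^{\mathtt B}=\max_i u_i^{\mathtt B}$. The following combines the two assumptions of [3].

**Assumption 1.** The $2p$ utilities are distinct, $\bar u^{\mathtt A}(0)<\bar u^{\mathtt B}(0)$, and $\bar u^{\mathtt A}(1)>\bar u^{\mathtt B}(1)$. Wherever $\bar u^{\mathtt A}=\bar u^{\mathtt B}$ in $[0,1]$, each maximum is attained by one utility, and these two utilities have different derivatives.

The two maxima then cross at points $r_0<q_1<r_1<\dots<q_K<r_K$. For $j\in[K]$, we have $\bar u^{\mathtt A}>\bar u^{\mathtt B}$ on $(r_{j-1},q_j)$ and $\bar u^{\mathtt A}<\bar u^{\mathtt B}$ on $(q_j,r_j)$. The attracting equilibria of the mean dynamics are $q_0=0$, $q_{K+1}=1$, and the interior points $q_j$, whose basins are $(r_{j-1},r_j)$ [3]. We set $m_j=\lfloor q_jN\rfloor$.

We measure fluctuations in two ways. The *amplitude* is $\limsup_k x^N(k)-\liminf_k x^N(k)$, which almost surely agrees with [5, Definition 2]. The *time-average variance* is the variance of the long-run empirical distribution of $x^N(k)$. It ignores rare excursions.

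**Example 1.** Let $\boldsymbol\rho=(13,2,1)^\top/16$ and
$$
\begin{array}{ll}
u_1^{\mathtt A}=16x-1, & u_1^{\mathtt B}=76x-30,\\
u_2^{\mathtt A}=60x-18, & u_2^{\mathtt B}=36x-6,\\
u_3^{\mathtt A}=88x-40, & u_3^{\mathtt B}=4x.
\end{array}
$$
Assumption 1 holds, with $(r_0,q_1,r_1,q_2,r_2)=(\tfrac1{12},\tfrac14,\tfrac12,\tfrac34,\tfrac56)$.

**Example 2.** The six-type population of [3, Example 1] has one attracting interior equilibrium, $q=89/175\approx0.509$. There, $u_1^{\mathtt A}=1.87-0.75x$ meets $u_4^{\mathtt B}=x+0.98$, with $\rho_1=0.2$ and $\rho_4=0.125$. The other five $\mathtt B$-utilities are at most $0.82$ on $[1/2,1]$. The simulations in [3] start from an interior state in the basin of $q$, run for $50N$ steps, and end closer to $q$ as $N$ increases.

Do these populations stay near the equilibrium that they first approach?

## III. Background

A *level path* $\gamma$ is a finite sequence of levels with increments $\pm1$, called up-steps and down-steps. The level path of the dynamics records the level after each switch of strategy.

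**Definition 1.** The *blind process* along $\gamma$ adds a uniformly chosen nonmember to a set of agents at each up-step, and removes a uniformly chosen member at each down-step. Unless stated otherwise, it starts from a uniformly random set of size $\gamma_0$.

Suppose that the dynamics start from a uniformly random set of size $\gamma_0$. Then the probability that they follow $\gamma$ equals the probability that the blind process *obeys the rule*, meaning that each step is toward the preferred strategy. Starting instead from a given population state, whose probability under the uniform law is $\psi$, multiplies the probability by at most $1/\psi\le 2^N$.

Let $\mathcal D(n)$ be the set of agents whose $\mathtt A$-utility at $n/N$ is at least $\bar u^{\mathtt B}(n/N)$. A down-step from level $n$ requires
$$\mathcal S\cap\mathcal D(n)=\emptyset. \tag{1}$$
If every type has a $\mathtt B$-player, then (1) is also sufficient for $\mathtt B$ to be preferred.

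A step from level $n$ is *adverse* if it goes down although $\bar u^{\mathtt A}\ge\bar u^{\mathtt B}$ at $n/N$, or up although $\bar u^{\mathtt A}<\bar u^{\mathtt B}$ there. Let $\omega=1-\min_i\rho_i$.

**Lemma 1.** *Fix a level path.*

1. *Blind processes started from sets $\mathcal S,\mathcal S'$ of equal size can be coupled so that $\mathcal S'\setminus\mathcal S$ never gains a member, and loses one at each step with probability at least $|\mathcal S'\setminus\mathcal S|/N$.*
2. *Choose some down-steps and a family $\mathcal E$ of sets. The probability that the blind process ends in $\mathcal E$ and satisfies (1) before each chosen step is at most*
$$\mathbb P[\text{the final set is in }\mathcal E]\prod\Big(1-\frac{|\mathcal D(n)|}{N-n+1}\Big)_+ ,\tag{2}$$
*with one factor for each chosen step $n\to n-1$. Requiring it to obey the rule at further adverse steps multiplies this bound by $\omega$ per step.*

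*Proof.* Part 1) Pair the members of $\mathcal S\setminus\mathcal S'$ with those of $\mathcal S'\setminus\mathcal S$. When the first process moves a paired agent, let the second move her partner. Otherwise, let both move the same agent. Moving a pair removes it from the symmetric difference.

Part 2) All trajectories along the path are equally likely, so the time reversal of the blind process is the blind process along the reversed path. Reveal it backward. At a down-step from $n$, condition (1) requires that the later set avoid $\mathcal D(n)$ and that the removed agent lie outside $\mathcal D(n)$. Given all later sets, this agent is uniform among the $N-n+1$ nonmembers. This yields the factor in (2), which is at most $\omega$ if the step is adverse.

An adverse up-step requires the type with the highest $\mathtt B$-utility to lie inside $\mathcal S$. So the later set must contain that type, and the added agent, who is uniform in the later set, must be of another type. This has conditional probability at most $\omega$. ∎

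## IV. Markov Chain Near an Equilibrium

Fix $j\in[K]$ and write $q=q_j$ and $m=m_j$. Let $a$ and $b$ be the types attaining $\bar u^{\mathtt A}(q)$ and $\bar u^{\mathtt B}(q)$.

A state at level $m$ or $m+1$ is *regular* if type $a$ has an $\mathtt A$-player and type $b$ has a $\mathtt B$-player. At regular states, $\mathtt A$ is preferred at level $m$ and $\mathtt B$ at level $m+1$. The regular states can be left in two ways:

- at a *lower exit*, where the level is $m$, type $a$ has no $\mathtt A$-player, and type $b$ has a $\mathtt B$-player;
- at an *upper exit*, where the level is $m+1$, type $b$ has no $\mathtt B$-player, and type $a$ has an $\mathtt A$-player.

**Definition 2.** In the *free chain*, the active agent always adopts $\mathtt A$ at level $m$ and $\mathtt B$ at level $m+1$.

The free chain moves between adjacent sets with probability $1/N$ in each direction. Hence, it is reversible with respect to the uniform distribution $\pi$ on the sets of size $m$ or $m+1$, and
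$$\pi(\text{level }m)=\frac{m+1}{N+1}\to q .$$
Let the *reference state* $\boldsymbol z_j$ be a most likely population state at level $m$. Then $\pi(\boldsymbol z_j)\ge N^{-C}$. The irregular states have total probability at most $e^{-cN}$, so $\boldsymbol z_j$ is regular. The two consensus states serve as the reference states $\boldsymbol z_0$ and $\boldsymbol z_{K+1}$.

**Lemma 2.** *Under Assumption 1, the free chain has the following properties.*

1. *From any state, it visits $\boldsymbol z_j$ within $N^C$ time steps with probability at least $1-e^{-N^2}$.*
2. *Uniformly over regular initial states, it visits $\boldsymbol z_j$ before any irregular state with probability $1-o(1)$.*
3. *Started at $\boldsymbol z_j$, it reaches a given lower exit $\boldsymbol y$ as its first irregular state, before returning to $\boldsymbol z_j$, with probability $(1-o(1))\rho_a\pi(\boldsymbol y)/\pi(\boldsymbol z_j)$, uniformly in $\boldsymbol y$. The same holds for upper exits with $\rho_b$ in place of $\rho_a$.*

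*Proof.* Part 1) By Lemma 1, after at least $N^2$ switches the set is within $Ne^{-N}$ of uniform on its level, in total variation. Each time step is a switch with probability at least $c$. So $\boldsymbol z_j$ is visited within $N^3$ time steps with probability at least $N^{-C}$. Repeating polynomially many times proves the claim.

Part 2) Call an up-step followed by a down-step a *round*. Let $Y_t$ be the number of type-$a$ $\mathtt A$-players after $t$ rounds, counted from the first visit to level $m$. Fix a small $\varepsilon>0$. If $Y_t\le\varepsilon N$, the next up-step adds a type-$a$ agent with probability at least $\rho_a/2$, and the down-step removes one with probability at most $2\varepsilon/q$. Hence, for any value of $Y_t$,
$$\mathbb E[2^{-Y_{t+1}}\mid Y_t]\le\Big(1-\frac{\rho_a}4\Big)\Big(1+\frac{2\varepsilon}q\Big)2^{-Y_t}+2^{1-\varepsilon N}.$$
It follows that $\mathbb P[Y_t=0]\le e^{-ct}+e^{-cN}$, and the sum of these bounds over $\sqrt N\le t\le N^C$ is $o(1)$. Before round $\sqrt N$, a fixed initial $\mathtt A$-player of type $a$ is removed with probability $O(N^{-1/2})$. The same argument applies to the $\mathtt B$-players of type $b$. Now use Part 1.

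Part 3) Reverse the trajectory. The probability equals $\pi(\boldsymbol y)/\pi(\boldsymbol z_j)$ times the probability that, from $\boldsymbol y$, the chain becomes regular at once and stays regular until it visits $\boldsymbol z_j$. The first move must activate a type-$a$ agent, which has probability $\rho_a$. Part 2 handles the rest. ∎

## V. Finite Horizon Behavior

Define
$$
\kappa^-=q\rho_a\frac{\binom{N-\rho_aN}{m}}{\binom Nm},\qquad
\kappa^+=(1-q)\rho_b\frac{\binom{N-\rho_bN}{N-m-1}}{\binom N{N-m-1}},\qquad \kappa=\kappa^-+\kappa^+ .
$$

**Theorem 1.** *Let Assumption 1 hold, and suppose that $\rho_a\ne1-q$ and $\rho_b\ne q$. Let the initial states converge to an interior point of $\prod_i[0,\rho_i]$ whose coordinates have their sum in the basin of $q$. Let $\tau$ be the first time that the level leaves $\{m,m+1\}$ after entering it.*

1. *If $\rho_a>1-q$ and $\rho_b>q$, then $\tau=\infty$.*
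2. *Otherwise, $\mathbb P[\kappa\tau>t]\to e^{-t}$ for all $t\ge0$, and the level leaves downward with probability $\kappa^-/\kappa+o(1)$. With probability $1-o(1)$, $x^N$ then moves monotonically to distance $\delta$ from $q$, where $\delta>0$ does not depend on $N$.*

*Proof.* Suppose that the initial level is at most $m$; the other case is symmetric. Every type has an $\mathtt A$-player, so the level rises monotonically to $m+1$, in expected time $O(N)$. In case 1, every state at the two levels is regular, which proves the claim.

In case 2, the $\mathtt B$-players on arrival form a uniform subset, of size at least $cN$, of the initial $\mathtt B$-players. They include a type-$b$ agent with probability $1-o(1)$. By Lemma 2, the dynamics then reach $\boldsymbol z_j$ through regular states in time $N^C=o(1/\kappa)$, with probability $1-o(1)$. They agree with the free chain until it meets an exit.

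Cut the free chain at its returns to $\boldsymbol z_j$. The pieces are independent and identically distributed. Their length has mean $1/\pi(\boldsymbol z_j)$ and variance at most $N^C$. If $\rho_a<1-q$, a uniform $m$-set avoiding type $a$ leaves out some type-$b$ agent with probability $1-o(1)$. If $\rho_a>1-q$, there is no such set. Summing Part 3 of Lemma 2 therefore shows that a piece first leaves the regular states at a lower exit with probability $(1+o(1))\kappa^-/\pi(\boldsymbol z_j)$. The same holds for upper exits with $\kappa^+$.

The index of the first piece that meets an exit is thus geometric, with parameter $\varepsilon_N\sim\kappa/\pi(\boldsymbol z_j)\le e^{-cN}$. By Kolmogorov's inequality, the first $i$ pieces have total length $i/\pi(\boldsymbol z_j)+o(1/\kappa)$ in probability, uniformly in $i\le t/\varepsilon_N$. The level leaves $\{m,m+1\}$ at the first switch after an exit. This proves both limits.

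Finally, choose $\delta$ so that $u_a^{\mathtt A}$ and $u_b^{\mathtt B}$ exceed all other utilities on $[q-2\delta,q+2\delta]$. After a lower exit, the highest earner is a $\mathtt B$-player of type $b$ for as long as $x^N$ stays in this interval. Upper exits are symmetric. ∎

In case 2, the range of $x^N$ after its arrival is thus at most $1/N$ on horizons $o(1/\kappa)$, and at least $\delta$ on horizons much longer than $1/\kappa$, with probability tending to one. Case 1 is impossible if $a\ne b$.

**Revisiting Example 2.** Here $-N^{-1}\ln\kappa^-\to0.168\ldots$ and $-N^{-1}\ln\kappa^+\to0.093\ldots$, so the exit is upward with probability tending to one. After an upper exit, type 4 has no $\mathtt B$-player, and $u_1^{\mathtt A}\ge1.12$ exceeds the remaining $\mathtt B$-utilities. Hence, with probability tending to one, *the population ends in consensus on $\mathtt A$*, rather than near $0.509$. For $N=320$, the formula gives $1/\kappa\approx10^{14}$, far beyond the $16{,}000$ simulated steps.

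## VI. Asymptotic Behavior

### A. Transition Rates

An exit need not lead to another equilibrium, because other types may turn the population back. We now account for these types when the utilities are affine.

Type $i$ is a *lower guard* of $q_j$, $j\in[K]$, if $u_i^{\mathtt A}\ge\bar u^{\mathtt B}$ somewhere in $[r_{j-1},q_j]$. Since $u_i^{\mathtt A}-\bar u^{\mathtt B}$ is concave, the subset of $[0,1]$ where this inequality holds is an interval. That interval lies in $[r_{j-1},q_j]$, so different equilibria have disjoint sets of lower guards.

Let $q_j=\theta_1>\dots>\theta_L$ be the distinct right endpoints of the lower guards' intervals. Let $R_l$ be the total proportion of the guards whose endpoint is at least $\theta_l$. Set $R_0=0$ and $n_l=\lfloor\theta_lN\rfloor$. Note that $R_1=\rho_a$.

*Upper guards* are defined by $u_i^{\mathtt B}>\bar u^{\mathtt A}$ somewhere in $(q_j,r_j)$. For them we use the same notation in the coordinate $1-x$. Then $\theta_1=1-q_j$ and, because of the tie rule, $n_l=\lceil\theta_lN\rceil-1$.

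**Assumption 2.** The utilities are affine. For each $j\in[K]$, and for the lower and upper guards separately, the guards' intervals have a common interior point, and $R_l+\theta_l\ne1$ for all $l$.

Example 1 and both examples of [3] satisfy this assumption. Use the superscript $-$ for lower guards and $+$ for upper guards. If $R_l+\theta_l>1$ for some $l$, set $\lambda_j^\pm=0$; this corresponds to a wall in [2]. Otherwise, set
$$
P_j^\pm=\prod_{l=1}^L\frac{\binom{N-R_lN}{n_l}}{\binom{N-R_{l-1}N}{n_l}},\qquad \lambda_j^\pm=\theta_1R_LP_j^\pm. \tag{3}
$$
The $l$th factor is the product of $(N-n_l-i)/(N-i)$ over $R_{l-1}N\le i<R_lN$. Comparing its logarithm with an integral gives
$$
\lambda_j^\pm\asymp e^{-NI_j^\pm},\qquad I_j^\pm=\sum_{l=1}^L\int_{R_{l-1}}^{R_l}\ln\frac{1-s}{1-\theta_l-s}\,ds>0. \tag{4}
$$

A *cycle* runs from a reference state until the next time at which the state is a reference state, possibly the same one. Let $\ell_j$ be the mean length of a cycle from $\boldsymbol z_j$, and for $j'\neq j$ define
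$$\Lambda_{jj'}=\mathbb P[\text{a cycle from }\boldsymbol z_j\text{ ends at }\boldsymbol z_{j'}]/\ell_j .$$
By Lemma 2, a cycle from $\boldsymbol z_j$, $j\in[K]$, meets an irregular state with probability at most $e^{-cN}$. By Lemma A1 in the Appendix, its remaining length then has mean at most $N^C$. Hence $\ell_j\sim1/\pi(\boldsymbol z_j)$, and
$$\mathbb E[\text{time that the cycle spends outside levels }m_j,m_j+1]\le e^{-cN}. \tag{5}$$

**Proposition 1.** *Under Assumptions 1 and 2, $\Lambda_{j,j\pm1}\sim\lambda_j^\pm$ for $j\in[K]$. Moreover,*
$$
\Lambda_{jj'}\le N^C\prod_{j'<i\le j}\lambda_i^-\quad(j'<j),\qquad
\Lambda_{jj'}\le N^C\prod_{j\le i<j'}\lambda_i^+\quad(j'>j). \tag{6}
$$

*Proof.* We treat downward transitions. Upward transitions follow by exchanging the strategies, since the tie rule affects only the values $n_l$.

Write $P=P_j^-$. Let $\mathcal D_l$ be the set of agents counted in $R_l$, and let $\mathcal D=\mathcal D_L$. By the overlap condition, $\mathcal D(n)=\mathcal D_l$ for $n_{l+1}<n\le n_l$, and $\mathcal D(n_L)=\mathcal D$. Also, $\mathcal D(n)\subseteq\mathcal D$ for $m_{j-1}<n<n_L$.

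If $R_l+\theta_l>1$, no set of size $n_l$ satisfies (1), so the level cannot fall below $n_l$. We may therefore assume that all the rates involved are positive. By (4), they are at least $e^{-CN}$, so the exceptional event in Lemma A1 is negligible for large $M$.

*Part 1) A bound for one path.* We say that the dynamics *pass* when they make a down-step from $n_L$. Let $\gamma$ be a level path from a level at least $m$ to the level $n_L$. Let $F(\gamma)$ be the event that the blind process satisfies (1) before every down-step from a level in $(n_L,m]$ and ends in a set avoiding $\mathcal D$. This event is necessary for following $\gamma$ and then passing.

For the monotone path from $m$ to $n_L$, we can compute the probability of $F(\gamma)$ both forward and backward. Since the sets $\mathcal D(n)$ are nested, this gives
$$
P=\frac{\binom{N-R_LN}{n_L}}{\binom N{n_L}}\prod_{n=n_L+1}^{m}\Big(1-\frac{|\mathcal D(n)|}{N-n+1}\Big).
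$$
A general $\gamma$ has at least one down-step from each level in $(n_L,m]$. If it has $e(\gamma)$ additional ones, Lemma 1 yields
$$\mathbb P[F(\gamma)]\le P\,\omega^{e(\gamma)}. \tag{7}$$

*Part 2) Proof of (6).* Fix a level path from $m_j$ to $m_{j'}$. For $i=j,\dots,j'+1$, cut it just before its first down-step from the level $n_L$ associated with $q_i$. Let $F_i$ be the event of Part 1 for $q_i$ and the piece ending at this cut.

The event $F_j$ is invariant under permutations of the agents outside $\mathcal D$. So, given $F_j$, the set $\mathcal S$ at the first cut is uniform among the sets avoiding $\mathcal D$. Such a set can be obtained from an unrestricted uniform set $\mathcal S'$ by replacing its members in $\mathcal D$ with random agents outside $\mathcal S'\cup\mathcal D$. Under the coupling of Lemma 1, we then have $\mathcal S'\setminus\mathcal S\subseteq\mathcal D$ at all later steps.

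The later events $F_i$ only require certain agents outside $\mathcal D$ to be nonmembers at certain steps. If they hold for $\mathcal S$, they therefore hold for $\mathcal S'$. By (7) and induction,
$$\mathbb P\Big[\bigcap_iF_i\Big]\le\prod_iP_i^- .$$
Starting from $\boldsymbol z_j$ costs a factor $N^C$, and by Lemma A1 only $N^C$ paths need to be considered. This proves (6).

*Part 3) Reduction to nearly monotone descents.* By Lemma A1, a level path can reverse direction only on one of $J$ turning edges, which are at least $cN$ apart.

Consider a cycle that passes. If it first leaves $\{m,m+1\}$ upward, it makes at least $cN$ adverse up-steps. Suppose instead that it leaves downward and then makes more than $\sqrt N$ up-steps before passing. Returning to $m$ takes $cN$ up-steps, so at least $\sqrt N$ of these steps lie within $[n_L,m]$. Hence $e(\gamma)\ge\sqrt N$. By (7) and Lemmas 1 and A1, the two cases have total probability at most $N^C\omega^{\sqrt N}P+e^{-MN}=o(P)$.

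Part 3 of Lemma 2 now gives
$$\mathbb P[\text{the cycle passes}]=(1+o(1))\frac{q\rho_a}{\pi(\boldsymbol z_j)}\,Q+o(P). \tag{8}$$
Here $Q$ is the probability that a uniform $m$-set is a lower exit and that the dynamics started from it pass after at most $\sqrt N$ up-steps.

In the paths counted by $Q$, each up-step lies on a turning edge and is immediately undone. Such a path is determined by its numbers of up-steps on the turning edges, so the bounds (7) sum to at most $P(1-\omega)^{-J}$.

Fix such a path, condition on $F(\gamma)$, and generate the blind process backward. First build the final set by picking $n_L$ agents outside $\mathcal D$, one at a time. Before each backward move from $n-1$ to $n$, the current set already avoids $\mathcal D(n)$, by nestedness. So the conditioning only makes this move a uniform pick among the nonmembers outside $\mathcal D(n)$.

There are at most $2N$ picks. Since $R_l+\theta_l<1$, each is made among at least $cN$ agents. While $i$ agents of a given type have never been picked, the next pick is one of them with probability at most $i/(cN)$. The number of picks needed to exhaust the type thus dominates a sum of independent geometric variables with mean of order $N\ln N$ and variance $O(N^2)$. By Chebyshev's inequality, with conditional probability $1-o(1)$, every type has an agent who plays $\mathtt B$ throughout.

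On that event, the imitation rule agrees with the *simplified rule* that moves down exactly when (1) holds. The estimates of the last three paragraphs apply to both rules. We may therefore compute $Q$ under the simplified rule, with error $o(P)$.

*Part 4) The prefactor.* Let $g_l$ be the $l$th factor in (3). The initial set avoids $\mathcal D_1$ with probability $g_1$. Suppose that the process arrives at level $n_l$, $l\ge2$, with a uniform set avoiding $\mathcal D_{l-1}$. It then performs rounds between $n_l$ and $n_l+1$ until its set avoids $\mathcal D_l$.

If an up-step adds a member of $\mathcal D_{l-1}$, the level rises by $cN$, and the trajectory is not counted in $Q$. Each round escapes this with a probability that does not depend on the current set and tends to
$$s=1-\frac{R_{l-1}}{1-\theta_l}<1 .$$
Conditioned on escaping it, the rounds form a stationary reversible chain on the $n_l$-sets avoiding $\mathcal D_{l-1}$.

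By reversibility, the probability that this chain first avoids $\mathcal D_l$ after round $t\ge1$ equals the probability that it avoids $\mathcal D_l$ initially and meets it after each of rounds $1,\dots,t$. This is at most $g_l$. For fixed $t$, it is $g_l(\xi+o(1))$, where
$$\xi=\frac{R_l-R_{l-1}}{1-\theta_l-R_{l-1}} .$$
Indeed, the first up-step must add a member of $\mathcal D_l$, and she then remains for $t$ rounds with probability $1-O(t/N)$.

By dominated convergence, the process gets below $n_l$ with probability asymptotic to
$$g_l\Big(1+\xi\sum_{t\ge1}s^t\Big)=g_l\,\frac{R_l}{R_{l-1}} .$$
By symmetry, its set is then uniform among those avoiding $\mathcal D_l$. The ratios telescope, so $Q\sim PR_L/\rho_a$. By (8), the cycle passes with probability $(1+o(1))\lambda_j^-\ell_j$.

Given that it passes, the population state at that moment is within $o(1)$ in total variation of that of a uniform set avoiding $\mathcal D$. With probability $1-o(1)$, every type has a $\mathtt B$-player, and the level then falls monotonically to $m_{j-1}$. If $j=1$, the cycle ends at $\boldsymbol z_0$. If $j>1$, the type attaining $\bar u^{\mathtt A}(q_{j-1})$ lies outside $\mathcal D$, so the arrival state is regular with probability $1-o(1)$. By Lemma 2, the cycle then ends at $\boldsymbol z_{j-1}$ with probability $1-o(1)$. ∎

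### B. Long-run Distribution

A *block* is an interval $\{j_1,\dots,j_2\}\subseteq[K]$ such that $\lambda_{j_1}^-=\lambda_{j_2}^+=0$ and all its other rates $\lambda_j^\pm$ are positive.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For large $N$, the recurrent classes are the two consensus states and one class for each block. In the class of a block, the long-run fraction of time spent at levels $m_j$ and $m_j+1$ is almost surely $w_j+o(1)$, where $\boldsymbol w$ is the probability vector on the block with*
$$w_{j+1}/w_j=\lambda_j^+/\lambda_{j+1}^- . \tag{9}$$
*The time-average variance in this class tends to zero if*
$$V_j=\sum_{i=j_1}^{j-1}\big(I_i^+-I_{i+1}^-\big)$$
*has a unique minimizer on the block. Otherwise, it stays bounded away from zero.*

*Proof.* By Lemma A1, every recurrent class contains a reference state, so Proposition 1 identifies the classes. Let $\bar w_j$ be the long-run fraction of time spent in cycles from $\boldsymbol z_j$. By the renewal–reward theorem, $\bar{\boldsymbol w}$ is stationary for the rates $\Lambda$. In view of (5), it suffices to show that $\bar w_j\sim w_j$.

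The flux from $j+1$ into $j$ is at most the total flux out of $j$. Hence
$$\bar w_{j+1}\lambda_{j+1}^-\le e^{-cN}\bar w_j. \tag{10}$$
Consider a jump from $j$ to $j'\le j-2$, and let $j'<i\le j$. In (6), apply (10) to the factors with index above $i$, and (4) to those with index below $i$. At least one such factor exists, so
$$\bar w_j\Lambda_{jj'}\le e^{-cN}\,\bar w_i\lambda_i^-. \tag{11}$$
The analogous bound holds for upward jumps. Equating the two fluxes across the cut between $i-1$ and $i$ gives $\bar w_i\lambda_i^-\sim\bar w_{i-1}\lambda_{i-1}^+$, as required.

Finally, (4) and (9) give $w_j\asymp\exp(-N(V_j-\min V))$. So the minimizers of $V$ have weights bounded away from zero, and all other weights vanish. ∎

**Revisiting Example 1.** Type 1 is the lower guard of $1/4$ and the upper guard of $3/4$. Since $13/16+1/4>1$, we have $\lambda_1^-=\lambda_2^+=0$. Type 2 is the only guard between the two equilibria, and (3) gives
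$$\frac{\lambda_1^+}{\lambda_2^-}=\frac{N/4+1}{N/8+1}\to2 .$$
From every initial state with $x^N(0)\in[1/4,3/4]$, and for every large $N$, the amplitude is almost surely $1/2+1/N$. The long-run fractions of time spent near $1/4$ and $3/4$ tend to $1/3$ and $2/3$. The time-average variance therefore tends to $1/18$.

### C. Populations with Prescribed Fluctuations

How general can these fluctuations be?

**Theorem 3.** *Let $d\ge2$, $0<y_1<\dots<y_d<1$, and $\varepsilon\in(0,1)$. Consider a birth–death chain that jumps from $y_h$ to $y_{h+1}$ at rate $\alpha_h>0$ and back at rate $\beta_h>0$, and let $\nu$ be its stationary distribution. There are a population of $6d-4$ types satisfying Assumptions 1 and 2, and a time scale $T_N=C_0e^{IN}$ with $C_0,I>0$, such that the following hold.*

1. *For every large $N$ and every initial state with $x^N(0)\in[y_1,y_d]$, the amplitude is almost surely at least $y_d-y_1$. The long-run fraction of time with $|x^N-y_h|\le1/N$ is almost surely within $\varepsilon$ of $\nu(y_h)$, for each $h$.*
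2. *Let the initial states converge to $y_h\boldsymbol\rho$. Every increasing sequence of population sizes has a subsequence along which $t\mapsto x^N(\lfloor T_Nt\rfloor)$ converges in distribution, in $L^1_{\rm loc}[0,\infty)$, to a birth–death chain on $\{y_1,\dots,y_d\}$ started at $y_h$. Its rates are within a factor $1\pm\varepsilon$ of the prescribed rates.*

*Proof.* *Part 1) The utilities.* Insert two auxiliary points $v_h<v_h'$ in each gap $(y_h,y_{h+1})$; their positions will be adjusted in Part 2. Call the resulting $K=3d-2$ points $q_1<\dots<q_K$, and let $r_j=(q_j+q_{j+1})/2$ for $0\le j\le K$.

The points $q_j$ and $r_j$ cut $[0,1]$ into $2K+2$ intervals. To each interval $[t,t']$, associate the affine function
$$x\mapsto x^2-(x-t)(x-t'),$$
which is a chord of the parabola $x^2$. From left to right, use these chords alternately as $\mathtt B$- and $\mathtt A$-utilities, and assign them to types as follows.

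- A *bulk type* receives the chords of $[r_0,q_1]$ and $[q_K,r_K]$.
- An *end type* receives the chords of $[0,r_0]$ and $[r_K,1]$.
- Each of the other $6(d-1)$ chords has its own type. The remaining utilities of these types are distinct constants below $-1$, which lie below every chord on $[0,1]$.

In the interior of an interval, its own chord is the only one above the parabola. The values of the other chords decrease strictly as their intervals move away on either side. In particular, every other chord of the same strategy lies below a neighboring interval's chord, which belongs to the opposite strategy. At a common endpoint, exactly two chords attain the maximum, and their slopes differ.

Thus Assumption 1 holds. Each $q_j$ has exactly one lower guard and one upper guard, namely the types holding the two adjacent chords.

*Part 2) The proportions.* For a single guard of small proportion $\sigma$, formula (3) reads
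$$
\lambda=\theta\sigma\,e^{-NH(\sigma,\theta)+O(\sigma)},\qquad H(\sigma,\theta)=\int_0^\sigma\ln\frac{1-s}{1-\theta-s}\,ds. \tag{12}
$$
Here $\theta=q_j$ for $\lambda_j^-$ and $\theta=1-q_j$ for $\lambda_j^+$. The error is uniform in $N$ and locally uniform in $\theta\in(0,1)$, since each of the $\sigma N$ factors contributes $O(1/N)$.

We now index the rates by the positions of the equilibria. Consider one gap $y<v<v'<y'$, with prescribed rates $\alpha$ and $\beta$. Give proportions $\eta s_1$, $\eta s_2$, and $\eta s_3$ to the upper guard of $y$, the lower guard of $v$, and the upper guard of $v$. Let $H_1,H_2,H_3$ be their exponents in (12). Then
$$
\lambda^\uparrow:=\frac{\lambda^+(y)\,\lambda^+(v)}{\lambda^-(v)}
=\eta\,\frac{(1-y)(1-v)s_1s_3}{v\,s_2}\;e^{-N(H_1+H_3-H_2)+O(\eta)}. \tag{13}
$$
For $t\in(0,1)$, take
$$s_1=\frac{1}{-\ln y},\qquad s_2=\frac{t}{-\ln(1-v)},\qquad s_3=\frac{1+t}{-\ln v}.$$
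As $\eta\to0$, we have $(H_1,H_2,H_3)/\eta\to(1,t,1+t)$. So $(H_1+H_3-H_2)/\eta\to2$, whatever the value of $t$.

The fraction on the right of (13) is a positive constant times $(1+t)/t$, so it takes every sufficiently large value. Fix a large $\Gamma$, common to all gaps, and choose $t$ so that the fraction equals $\Gamma\alpha$. The mirror construction uses the other three guards of the gap and treats
$$\lambda^\downarrow:=\frac{\lambda^-(y')\,\lambda^-(v')}{\lambda^+(v')}$$
in the same way, with $\Gamma\beta$ in place of $\Gamma\alpha$.

It remains to make the proportions rational and the exponents exactly equal. With the $s_i$ held fixed, the limit of $(H_1+H_3-H_2)/\eta$ is
$$-s_1\ln y-s_3\ln v+s_2\ln(1-v),$$
which is strictly decreasing in $v$. For small $\delta>0$, it exceeds $2$ at $v-\delta$ and is below $2$ at $v+\delta$. Both inequalities persist for $(H_1+H_3-H_2)/\eta$ itself when the $s_i$ are replaced by close rationals and $\eta$ is a small rational. By the intermediate value theorem, moving $v$ by less than $\delta$ makes
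$$H_1+H_3-H_2=2\eta .$$
Each auxiliary point appears in exactly one such equation, so all the equations can be solved simultaneously.

Set $T_N=e^{2\eta N}/(\eta\Gamma)$. Take $\delta$, the rational approximation errors, and $\eta$ small enough. Then, in every gap, $T_N\lambda^\uparrow/\alpha$ and $T_N\lambda^\downarrow/\beta$ are as close to one as we wish, uniformly in $N$. Moreover, $H_2<\min(H_1,H_3)$, so
$$\lambda^+(y),\ \lambda^+(v)=o(\lambda^-(v)),\qquad \lambda^-(y'),\ \lambda^-(v')=o(\lambda^+(v')). \tag{14}$$

Give proportion $\eta$ to the end type and the remainder to the bulk type. For small $\eta$, the bulk type has $R_1+\theta_1>1$ in both of its roles, and every other guard has $R_1+\theta_1<1$. So Assumption 2 holds, $[K]$ is a block, and the levels $m_1,\dots,m_K+1$ cannot be left.

*Part 3) The long-run distribution.* By (9) and (14), the auxiliary points have weight $o(1)$, and
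$$w(y')/w(y)=\lambda^\uparrow/\lambda^\downarrow .$$
This ratio is as close as we wish to $\alpha/\beta=\nu(y')/\nu(y)$. The levels $m_1$ and $m_K+1$ both occur in the recurrent class. Theorem 2 now gives the first claim.

*Part 4) The limit process.* Let $Z$ be the continuous-time chain on $\{q_1,\dots,q_K\}$ with rates $\Lambda$, and first take it to be stationary. In each gap, the flux from $v$ to $v'$ is asymptotic to $w(y)\lambda^\uparrow\asymp1/T_N$.

By (6) and (14), such a jump is followed by $v'\to y'$ with probability $1-o(1)$. It is preceded by $y\to v$ with probability $1-o(1)$, because the flux from $y$ to $v$ is asymptotic to $w(v)\lambda^-(v)$, and hence to the total flux through $v$. By (11), longer jumps across the cut between $v$ and $v'$ have flux $o(1/T_N)$. The mirror statements hold for downward jumps.

Every passage between two distinct points $y_h$ crosses such a cut. Therefore, when $Z$ is watched only on $\{y_1,\dots,y_d\}$, it is a Markov chain whose rates are $(1+o(1))\lambda^\uparrow$ and $(1+o(1))\lambda^\downarrow$ between neighbors, and $o(1/T_N)$ otherwise.

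Up to time $tT_N$, the stationary chain $Z$ spends an expected time $o(T_N)$ at auxiliary points. The same holds when it starts at $y_h$, since $w(y_h)\ge c$. Thus $Z(T_N\,\cdot)$ has the claimed limit along any subsequence on which all the numbers $T_N\lambda^\uparrow$ and $T_N\lambda^\downarrow$ converge.

Finally, we transfer this limit to $x^N$. As in the proof of Theorem 1, the dynamics reach the reference state of $y_h$ in polynomial time with probability $1-o(1)$. From then on, construct $Z$ by replacing the length of each cycle from $\boldsymbol z_j$ with an independent exponential variable of mean $\ell_j$.

For each $j$, the accumulated difference between the true and replaced lengths is a martingale. By Lemma A1, its increments have variance at most $N^C$. By Kolmogorov's inequality, it remains $o(T_N)$ in probability during the first $O(T_N)$ cycles. By (5), these cycles spend an expected time $o(T_N)$ farther than $1/N$ from their starting equilibria. Hence $x^N(\lfloor T_N\,\cdot\rfloor)$ has the same limit as $Z(T_N\,\cdot)$. ∎

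**Corollary 1.** *For every probability measure $\mu$ on $[0,1]$ and every $\varepsilon\in(0,1/2)$, there is a matrix-game population satisfying Assumption 1 with the following property. For every large $N$ and every initial state with $x^N(0)\in[\varepsilon,1-\varepsilon]$, almost surely the amplitude exceeds $1-2\varepsilon$, and the long-run empirical distribution of $x^N$ is within $\varepsilon$ of $\mu$ in the 1-Wasserstein distance.*

*Proof.* Approximate $\mu$ within $\varepsilon/2$ by a measure $\nu$ with positive weights on interior points $y_1<\dots<y_d$, where $y_1<\varepsilon$ and $y_d>1-\varepsilon$. Apply Theorem 3 with $\alpha_h=\nu(y_{h+1})$, $\beta_h=\nu(y_h)$, and tolerance $\varepsilon/(4d)$. ∎

In particular, the time-average variance can remain arbitrarily close to $1/4$, the largest value possible on $[0,1]$.

**Remark 1.** The number of types in Theorem 3 is optimal up to a constant factor. For $p$ affine types, $\bar u^{\mathtt A}-\bar u^{\mathtt B}$ has at most $2p-1$ affine pieces, so $K\le p-1$. By Theorem 2, giving nonvanishing weight to $d$ interior points requires $p\ge d+1$.

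## VII. Concluding Remarks

We studied two-strategy highest-earning imitation beyond the horizon of its mean dynamics. A large population leaves an attracting equilibrium when a top-earning type happens to have no member playing its top-earning strategy. This takes exponentially long, so the mean dynamics remain a good guide on shorter horizons. In the long run, however, these events decide where the population spends its time, and suitably tuned matrix games approximate every distribution.

The two kinds of persistence differ in robustness. The amplitude in Example 1 stays near $1/2$ under small perturbations of the payoff matrices and proportions. A nonvanishing time-average variance requires, under Assumptions 1 and 2, a tie between the values $V_j$ in Theorem 2. The transition rates remain open for nonaffine utilities and for guards whose intervals do not overlap.

## Appendix

A *turning edge* is a pair of levels $\{\lfloor\theta N\rfloor,\lfloor\theta N\rfloor+1\}$, where $\theta\in[0,1)$ is a zero of some $u_i^{\mathtt A}-u_{i'}^{\mathtt B}$. Under Assumption 1, there are finitely many such zeros, say $J$. Distinct turning edges are at least $cN$ apart.

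**Lemma A1.** *Under Assumption 1, the following hold.*

1. *Two consecutive steps of the level path have opposite directions only if they traverse a turning edge.*
2. *For every $M>0$, there is $C$ with the following property. For each initial state, some collection of at most $N^C$ paths, each of length at most $N^C$, contains the level path up to the next visit to a reference state with probability at least $1-e^{-MN}$.*
3. *The time until that visit has second moment at most $N^C$, uniformly in the initial state.*

*Proof.* Part 1) A reversal on $\{n,n+1\}$ involves nested sets $\mathcal S\subset\mathcal S'$ of sizes $n$ and $n+1$, with $\mathtt A$ preferred at $\mathcal S$ and $\mathtt B$ preferred at $\mathcal S'$. Let $i$ be the type of a highest-earning $\mathtt A$-player at $\mathcal S$, and let $i'$ be the type of a highest-earning $\mathtt B$-player at $\mathcal S'$. Each of these agents has the same strategy in both states. So $u_i^{\mathtt A}-u_{i'}^{\mathtt B}$ is nonnegative at $n/N$ and negative at $(n+1)/N$. It therefore has a zero $\theta$ with $\lfloor\theta N\rfloor=n$.

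Part 2) A *stay* is a maximal sequence of consecutive steps on one turning edge. Between successive stays, the path monotonically crosses a gap between adjacent turning edges. The path is thus determined by its initial direction, the lengths of its stays, and its total length.

Fix a large $C_1\ge3$. We claim that a stay lasts more than $N^{C_1}$ switches, without visiting a reference state, with probability at most $e^{-N^2}$. On an edge $\{m_j,m_j+1\}$ with $j\in[K]$, the switches during the stay are those of the free chain, and Lemma 2 applies. On any other edge, at least one direction is adverse, and Lemma 1 gives the bound $2^N\omega^{\lfloor N^{C_1}/2\rfloor}$.

The sign of $\bar u^{\mathtt A}-\bar u^{\mathtt B}$ is constant inside each gap, so crossing a gap in both directions takes at least $cN$ adverse steps. Among any $J$ consecutive gap crossings, some gap is crossed in both directions. By Lemma 1, the probability of beginning stay number $r+1$ after $r$ stays of length at most $N^{C_1}$ is therefore at most
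$$2N^{C_1r}\,2^N\,\omega^{cN\lfloor r/J\rfloor}.$$
For a sufficiently large fixed $r$, this is below $e^{-MN}/2$. Outside an event of probability $e^{-MN}$, the path thus has at most $r$ stays, each of length at most $N^{C_1}$. There are polynomially many such paths, and each has polynomial length.

Part 3) Away from consensus, each time step is a switch with probability at least $1/N$. By Part 2, from any state, a reference state is visited within $N^C$ time steps with probability at least $1/2$. The Markov property gives a geometric tail on this scale, and hence the moment bound. ∎
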